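# Gaussian Kernels on Unbounded Inputs: Exact Learning Curves for Optimally Tuned Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning curves of kernel regression are routinely computed from a formula that involves only the eigenvalues of the kernel and the coefficients of the target. For the Gaussian kernel with Gaussian inputs, this formula predicts that optimally tuned ridge regression learns targets of finite smoothness at a polynomial rate. Existing proofs, however, do not reach the regularization levels that such a rate requires. We determine the true learning curve and show that the prediction is false. For a fixed bandwidth $h$ and a target with a regularly varying spectral tail, the best risk over all regularization parameters equals, up to a factor $1+o(1)$, the energy of the target above degree $\sqrt{1/4+1/h^2}\,\log n$. The formula is correct for $\lambda=n^{-t}$ when $t$ is below an explicit exponent $\gamma>1$, and the risk diverges when $t>\gamma$. The same curve holds for gradient methods and spectral cutoff in every fixed dimension. For a broad class of other unbounded input distributions, we prove that only infinitely differentiable targets can be learned at a polynomial rate.

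## 1. Introduction

A central task of statistical learning theory is to determine how the error of an algorithm falls as the sample grows. Kernel methods are well suited to a precise answer, because kernel ridge regression (KRR), gradient descent and spectral cutoff all act through a function of one covariance operator (Bauer et al., 2007; Caponnetto and De Vito, 2007). These spectral algorithms are often run with a Gaussian kernel whose bandwidth is comparable to the spread of the inputs, while the regularization parameter $\lambda$ is tuned. The target is typically far less smooth than this kernel.

A widely used formula predicts the risk of KRR from the spectrum alone (Sollich and Halees, 2002; Bordelon et al., 2020; Jacot et al., 2020; Simon et al., 2023). It rests on *Gaussian universality*, the hypothesis that the eigenfunctions may be replaced by independent Gaussian features. The Gaussian kernel with Gaussian inputs is a standard test case, since its spectrum is explicit (Rasmussen and Williams, 2006). For a target of finite smoothness, the formula prescribes an exponentially small $\lambda$ and predicts a polynomial rate.

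Rigorous results cover other regimes. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) justify the formula under concentration assumptions on the features. Li et al. (2024) obtain exact curves for regular kernels with power-law spectra. Tomasini et al. (2022) find a failure for the nearly ridgeless Laplace kernel. Analyses based on an $L^\infty$ embedding of order $\alpha$ need $n\gtrsim\lambda^{-\alpha}$ (Fischer and Steinwart, 2020; Zhang et al., 2024; Wang and Wang, 2026), and only $\alpha=1$ is available in our setting.

For a fixed Gaussian kernel, Smale and Zhou (2003) proved logarithmic approximation rates, and van der Vaart and van Zanten (2011) proved logarithmic lower bounds for a fixed prior, which corresponds to $\lambda\asymp1/n$. Neither result excludes fast rates at smaller $\lambda$. The closest work is that of Lin and Reimherr (2024, 2025), who report minimax Sobolev rates with exponentially small $\lambda$ on compact domains, in the later paper under a condition on the eigenfunctions. To our knowledge, it has remained open whether tuning $\lambda$ gives the predicted rate for Gaussian inputs, and what the learning curve is if it does not.

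We answer both questions. Our contributions are as follows.

**A barrier for unbounded inputs.** For positive input densities with stretched-exponential tails, the risk diverges simultaneously for all $\lambda\le\exp(-(\log n)^C)$ (Theorem 1). Consequently, no target of finite smoothness is learned at a polynomial rate, even if $\lambda$ is chosen with knowledge of the data and the target (Corollary 1).

**Exact learning curves.** For Gaussian inputs, we find the optimally tuned risk of each individual target, including its leading constant (Theorem 2). The optimal parameter is $n^{-\gamma+o(1)}$, where $\gamma>1$ depends only on the bandwidth.

**The range of Gaussian universality.** The spectral formula is asymptotically exact for $\lambda=n^{-t}$ with $t<\gamma$ and fails for every $t>\gamma$. After optimal tuning it predicts a power of $n$, whereas the truth is a power of $\log n$ (Corollary 2).

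**Notations.** We write $N=\log n$, and "whp" means with probability tending to one. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The positive constants $c,C$ may change between occurrences and never depend on $n$ or $\lambda$. The pairings $\langle u,v\rangle_\rho=\int uv\,d\rho$ and $\langle u,v\rangle_n=n^{-1}\sum_iu(x_i)v(x_i)$ are bilinear, and $\|\cdot\|_\rho,\|\cdot\|_n$ are the corresponding $L^2$ norms. Vectors in $\mathbb R^n$ are viewed as functions on the sample. The centered Euclidean ball of radius $R$ is $B_R$.

## 2. Preliminaries

Let $\rho$ denote both a distribution on $\mathbb R^d$ and its density. We observe $n$ independent copies $(x_i,y_i)$ of
$$y=f_\rho(x)+\varepsilon,\qquad x\sim\rho,\qquad f_\rho\in L^2(\rho),$$
and write $\mathbf y=(y_i)_{i\le n}$. The dimension $d$ and the bandwidth $h>0$ are fixed.

### 2.1 RKHS and Operators

Let $K(x,x')=\exp(-|x-x'|^2/(2h^2))$ and $K_x=K(x,\cdot)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. For $h=1$, the functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$, $\nu\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).

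Let $L_K$ be the integral operator on $L^2(\rho)$, and let $\Sigma=\mathbb E[K_x\otimes K_x]$. The sampling operator $S:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ has adjoint $S^*\mathbf c=n^{-1}\sum_ic_iK_{x_i}$, and $\Sigma_n=S^*S$. The pointwise and average effective dimensions are
$$\mathcal N_x(\lambda)=\|(\Sigma+\lambda)^{-1/2}K_x\|_{\mathcal H}^2\le\lambda^{-1},\qquad \mathcal N(\lambda)=\mathbb E\,\mathcal N_x(\lambda).$$

### 2.2 Spectrum under Gaussian Inputs

Let $\rho$ be the standard Gaussian distribution, and define
$$\beta=2\operatorname{arsinh}\frac h2,\qquad \kappa=\frac12\coth\frac\beta2=\sqrt{\frac14+\frac1{h^2}},\qquad \gamma=\beta\kappa>1. \tag{1}$$
Let $\psi_\nu$ be the orthonormal Hermite functions on $\mathbb R^d$, scaled so that $\psi_0=(\kappa/\pi)^{d/4}e^{-\kappa|x|^2/2}$. They are uniformly bounded. For $\tau>0$, Mehler's formula reads
$$\sum_\nu e^{-\tau|\nu|}\psi_\nu(x)\psi_\nu(x')=c_\tau\exp\Big\{-\frac\kappa4\Big(\tanh\frac\tau2\,|x+x'|^2+\coth\frac\tau2\,|x-x'|^2\Big)\Big\}. \tag{2}$$
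Taking $\tau=\beta$ and using $\operatorname{Tr}L_K=1$ gives the eigenpairs of $L_K$:
$$e_\nu=\psi_\nu/\sqrt\rho,\qquad \mu_\nu=\mu_0e^{-\beta|\nu|},\qquad \mu_0=(1-e^{-\beta})^d.$$
We call $|\nu|$ the degree of $e_\nu$. Since $\mathcal N_x(\lambda)=\sum_\nu\mu_\nu e_\nu(x)^2/(\mu_\nu+\lambda)$, for $k\ge1$ we have
$$\mathcal N(e^{-\beta k})\le Ck^d,\qquad \mathcal N_x(e^{-\beta k})\le Ck^d/\rho(x). \tag{3}$$

### 2.3 Regularity of the Target

For general inputs, we measure regularity by the approximation error
$$\mathcal A(L)=\min\{\|f_\rho-v\|_\rho:\ \|v\|_{\mathcal H}\le e^L\}.$$
For Gaussian inputs, we use the spectral tail
$$T(k)=\sum_{|\nu|>k}\langle f_\rho,e_\nu\rangle_\rho^2 .$$

## 3. Spectral Algorithms and the Spectral Prediction

A spectral algorithm returns $f_{n,\lambda}=g_\lambda(\Sigma_n)S^*\mathbf y$. Its excess risk and its optimally tuned excess risk are the random variables
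$$\mathcal R_n(\lambda)=\|f_{n,\lambda}-f_\rho\|_\rho^2,\qquad \mathcal R_n^*=\inf_{\lambda>0}\mathcal R_n(\lambda).$$
A lower bound on $\mathcal R_n^*$ applies to every rule for selecting $\lambda$, including cross-validation.

**Definition 1.** A family $g_\lambda:[0,1]\to\mathbb R$, $\lambda>0$, with residual $r_\lambda(\xi)=1-\xi g_\lambda(\xi)$, is a *filter* if the following hold for some $E\ge1$.

1. For all $\xi$ and $\lambda$, we have $(\xi+\lambda)|g_\lambda(\xi)|\le E$ and $(\xi+\lambda)|r_\lambda(\xi)|\le E\lambda$.
2. For all $\xi_1,\dots,\xi_m\in(0,1]$ and real $c_1,\dots,c_m$, the half-line splits into at most $Em$ intervals, on each of which $\lambda\mapsto\sum_jc_jg_\lambda(\xi_j)$ is monotone.

The first condition is the usual requirement of qualification one. The standard methods below satisfy both conditions with $E=2$.

| Method | $g_\lambda(\xi)$ | Reason for condition 2 |
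|---|---|---|
| KRR | $(\xi+\lambda)^{-1}$ | rational function of degree at most $m$ |
| Gradient flow | $(1-e^{-\xi/\lambda})/\xi$ | a constant plus $m$ exponentials in $1/\lambda$ |
| Gradient descent | $\sum_{0\le j<\lfloor1/\lambda\rfloor}(1-\xi)^j$ | the same, in the iteration count |
| Spectral cutoff | $\xi^{-1}\mathbf 1\{\xi\ge\lambda\}$ | step function with at most $m$ jumps |

For KRR, the spectral prediction is defined as follows. Let $\lambda_*>0$ solve $\lambda_*(1-\mathcal N(\lambda_*)/n)=\lambda$, and put $D=\sum_\nu\mu_\nu^2/(\mu_\nu+\lambda_*)^2$. With noise variance $\sigma^2$, the predicted excess risk is
$$\mathcal R_n^{\rm sp}(\lambda)=\frac1{1-D/n}\Big(\sum_\nu\frac{\lambda_*^2\langle f_\rho,e_\nu\rangle_\rho^2}{(\mu_\nu+\lambda_*)^2}+\frac{\sigma^2D}n\Big). \tag{4}$$

## 4. Main Results

We first give a lower bound for general unbounded inputs, and then the exact curve for Gaussian inputs. Both theorems hold for every filter. Proofs are in the Appendix.

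**Assumption 1 (Noise condition).** The noise is independent of $x$ and is centered Gaussian with variance $\sigma^2>0$.

**Assumption 2 (Tail condition).** There are $0<a\le2\le b$ and $C_0\ge1$ such that, for all $R>0$ and $x\in\mathbb R^d$,
$$\rho(\mathbb R^d\setminus B_R)\le C_0e^{-R^a/C_0},\qquad \rho(x)\ge e^{-C_0(1+|x|^b)}.$$

Nondegenerate Gaussians, their finite mixtures, and bounded inputs perturbed by Gaussian noise satisfy this with $a=b=2$. Laplace and logistic inputs satisfy it with $a=1$ and $b=2$.

**Assumption 3 (Finite smoothness).** The inputs are standard Gaussian, $f_\rho\in L^q(\rho)$ for some $q>2$, and there is $s>0$ such that $T(\theta k)/T(k)\to\theta^{-s}$ as $k\to\infty$, for every $\theta>0$.

The main case is $T(k)\sim ck^{-s}$, where $s$ plays the role of a Sobolev index. In general the assumption gives $T(k)=k^{-s+o(1)}$. The target need not be bounded.

### 4.1 Lower Bound for General Unbounded Inputs

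**Theorem 1.** *Under Assumptions 1 and 2, there is a sequence $\log n\le L_n\le C(\log n)^C$, with $L_n\le C\log n$ if $a=b=2$, such that the following hold whp for every fixed $f_\rho\in L^2(\rho)$.*

*(1) $\mathcal R_n(\lambda)\ge n^2$ simultaneously for all $\lambda\le e^{-L_n}$.*

*(2) The optimally tuned risk satisfies*
$$\mathcal A(L_n)\le\sqrt{\mathcal R_n^*}\le(1+2E)\,\mathcal A\Big(\frac{\log n}{16}\Big)+4En^{-1/16}.$$

The upper bound is of classical type and uses only $\lambda=n^{-1/4}$. For Gaussian-like tails, the lower bound shows that no other choice of $\lambda$ can change more than its constants and its polynomially small remainder.

**Corollary 1.** *Under Assumptions 1 and 2, if $\mathcal R_n^*=O_P(n^{-c})$ for some $c>0$, then $f_\rho$ agrees almost everywhere with a $C^\infty$ function. When $a=b=2$, such a rate holds if and only if $f_\rho\in\operatorname{Ran}L_K^{\theta}$ for some $\theta>0$.*

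Thus a Hölder source condition, usually imposed as a sufficient condition for polynomial rates, is also necessary for these inputs.

### 4.2 Exact Learning Curves for Gaussian Inputs

**Theorem 2.** *Under Assumptions 1 and 3, with $\beta,\kappa,\gamma$ as in (1), the following hold.*

*(1) For $0<t<\gamma$,*
$$\frac{\mathcal R_n(n^{-t})}{T(t\beta^{-1}\log n)}\to1\quad\text{in probability}.$$

*(2) For $t>\gamma$, there is $c>0$ such that whp $\mathcal R_n(\lambda)\ge n^c$ simultaneously for all $\lambda\le n^{-t}$.*

*(3) The optimally tuned risk satisfies*
$$\frac{\mathcal R_n^*}{T(\kappa\log n)}\to1\quad\text{in probability}.$$

The threshold has a geometric meaning. Hermite functions of degree $k$ extend to radius $\sqrt{2k/\kappa}$, while the sample extends to radius $\sqrt{2\log n}$. These radii agree at $k=\kappa\log n$, which corresponds to $\lambda=n^{-\gamma}$.

**Remark 1.** By (2), the function $\sum_\nu\mu_\nu^\alpha e_\nu^2$ is unbounded for every $\alpha<1$. The $L^\infty$ embedding argument therefore stops at $t=1$. We reach $t=\gamma$ by measuring this function in $L^p(\rho)$ and letting $\alpha\downarrow0$ and $p\downarrow1$ together.

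**Remark 2.** The divergence just beyond the threshold is forced by the roughness of the target and does not need label noise. We use Assumption 1, beyond centered noise of finite variance, only to exclude $\lambda\le n^{-C}$. Theorem 2 therefore also holds for noiseless labels if $\lambda$ is restricted to $\lambda\ge n^{-A}$, for any fixed $A>\gamma$.

### 4.3 Comparison with the Spectral Prediction

**Corollary 2.** *Consider KRR under Assumptions 1 and 3. The ratio $\mathcal R_n(n^{-t})/\mathcal R_n^{\rm sp}(n^{-t})$ tends in probability to $1$ if $0<t<\gamma$, and to $\infty$ if $t>\gamma$. Moreover,*
$$\inf_{\lambda>0}\mathcal R_n^{\rm sp}(\lambda)\le n^{-s/(s+d)+o(1)},\qquad\text{whereas}\qquad \mathcal R_n^*=(\log n)^{-s+o_P(1)}.$$

The predicted sample complexity is thus polynomial in the inverse accuracy, and the true one is exponential in a power of it.

**Remark 3.** These results concern the population risk of the unmodified estimator. Both divergence proofs exploit the region beyond the largest input, which a test sample of comparable size rarely visits, so simulations may miss the effect. We make no claim about clipped predictions or about bandwidths that shrink with $n$, as in Eberts and Steinwart (2013).

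## 5. An Explicit Example

Let $f_\rho$ be the positive part of the first coordinate, which is a single ReLU unit, and let the inputs be standard Gaussian.

First take $d=1$ and $g=f_\rho\sqrt\rho$. The operator $-\partial^2+\kappa^2x^2$ has eigenvalue $\kappa(2j+1)$ on $\psi_j$. It maps $g$ to $-\sqrt{\rho(0)}\,\delta_0+g_1$, with $g_1\in L^2(\mathbb R)$. Hence
$$\langle f_\rho,e_j\rangle_\rho=\frac{-\sqrt{\rho(0)}\,\psi_j(0)+\int g_1\psi_j}{\kappa(2j+1)}.$$
The terms involving $g_1$ have squared tail $O(k^{-2})$. Odd Hermite functions vanish at zero, and $\psi_{2m}(0)^2\sim\sqrt\kappa/(\pi\sqrt m)$. Summing gives
$$T(k)\sim\frac1{12\,(\pi\kappa k)^{3/2}}.$$

For $d>1$, the sequence of squared coefficients is convolved with that of the constant function in the other variables. The latter sums to one and decays geometrically, as one sees by integrating (11) below against $\rho$. The asymptotics of $T$ are therefore unchanged. In every dimension and for every $\sigma>0$, Theorem 2 gives
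$$\mathcal R_n^*=\frac{1+o_P(1)}{12\,\pi^{3/2}\,(1/4+h^{-2})^{3/2}\,(\log n)^{3/2}},$$
while (4) predicts a risk of order at most $n^{-3/(3+2d)}$.

## 6. Conclusion

We have determined the optimally tuned learning curve of spectral algorithms with a fixed Gaussian kernel and Gaussian inputs. These algorithms learn a target of finite smoothness up to degree $\kappa\log n$ and no further, so Gaussian universality fails even at optimal regularization. Polynomial rates are also impossible for many other unbounded inputs. The leading constant for anisotropic inputs, the behavior inside the window $\lambda=n^{-\gamma+o(1)}$, and the noiseless problem with superpolynomially small $\lambda$ remain to be studied.

## Appendix: Proofs

### A. Basic Estimates

We have $f_{n,\lambda}=S^*g_\lambda(SS^*)\mathbf y$ and $\mathbf y-Sf_{n,\lambda}=r_\lambda(SS^*)\mathbf y$. Condition 1 of Definition 1 gives
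$$\sqrt\lambda\,\|f_{n,\lambda}\|_{\mathcal H}\le E\|\mathbf y\|_n,\qquad \lambda f_{n,\lambda}=S^*\mathbf c\ \text{ with }\ \|\mathbf c\|_n\le E\|\mathbf y\|_n. \tag{5}$$
For $v\in\mathcal H$, it also gives
$$\|r_\lambda(\Sigma_n)v\|_n^2+\lambda\|r_\lambda(\Sigma_n)v\|_{\mathcal H}^2\le E^2\lambda\|v\|_{\mathcal H}^2. \tag{6}$$
Since $\langle\mathbf y-f_{n,\lambda},v\rangle_n=\langle\mathbf y,r_\lambda(\Sigma_n)v\rangle_n$ and $|r_\lambda|\le E$,
$$|\langle\mathbf y-f_{n,\lambda},v\rangle_n|\le E\|\mathbf y\|_n\sqrt\lambda\,\|v\|_{\mathcal H},\qquad \|\mathbf y-f_{n,\lambda}\|_n\le E\|\mathbf y\|_n. \tag{7}$$

The first lemma is a standard weak form of the von Bahr–Esseen inequality.

**Lemma 1.** *Let $V_1,\dots,V_n$ be i.i.d. in a separable Hilbert space, let $1<p\le2$, and suppose $m_p=(\mathbb E\|V_1\|^p)^{1/p}<\infty$. Then $\mathbb E\|n^{-1}\sum_iV_i-\mathbb EV_1\|\le3n^{1/p-1}m_p$.*

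*Proof.* Split each $V_i$ according to whether its norm exceeds $M=n^{1/p}m_p$. The bounded parts contribute at most $(M^{2-p}m_p^p/n)^{1/2}$. The remaining parts contribute at most $2M^{1-p}m_p^p$. ∎

The next lemma follows the operator comparison used under embedding conditions by Fischer and Steinwart (2020) and Wang and Wang (2026), with an $L^p$ norm of $\mathcal N_x$ replacing the supremum.

**Lemma 2.** *Let $1<p\le2$, and let $\lambda=\lambda_n$ satisfy $n^{1/p-1}\|\mathcal N_x(\lambda)\|_{L^p(\rho)}\le\Delta_n$ with $\Delta_n\to0$. Let $v=v_n\in\mathcal H$ be deterministic with $\|v\|_\rho\le C$. Then whp*
$$\|f_{n,\lambda}-v\|_\rho\le2E\Big(\big\|L_K^{1/2}(L_K+\lambda)^{-1/2}(f_\rho-v)\big\|_\rho+\sqrt\lambda\,\|v\|_{\mathcal H}+\Delta_n^{1/4}\Big).$$

*Proof.* Put $k_x=(\Sigma+\lambda)^{-1/2}K_x$. The Hilbert–Schmidt norm of $k_x\otimes k_x$ is $\mathcal N_x(\lambda)$. By Lemma 1, the empirical mean of this operator is whp within $1/2$ of its expectation. On that event, $\Sigma+\lambda\preceq2(\Sigma_n+\lambda)$. Write
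$$f_{n,\lambda}-v=g_\lambda(\Sigma_n)S^*(\mathbf y-Sv)-r_\lambda(\Sigma_n)v.$$
By (6), the second term has $\rho$-norm at most $\sqrt2E\sqrt\lambda\|v\|_{\mathcal H}$. The first has $\rho$-norm at most $2E\|n^{-1}\sum_iV_i\|_{\mathcal H}$, where $V_i=(y_i-v(x_i))k_{x_i}$.

The norm of $\mathbb EV_1$ is the first term in the stated bound. Let $1/p'=1/2+1/(2p)$. Lemma 1 with exponent $p'$ and Hölder's inequality bound the expected deviation of the average by $3\|y-v(x)\|_{L^2}\Delta_n^{1/2}$. Markov's inequality completes the proof. ∎

### B. Proofs of Theorem 1 and Corollary 1

Rescaling the inputs preserves Assumption 2, so take $h=1$. Write $v\in\mathcal H$ as $v=e^{-|x|^2/2}F$, and let $P$ be the Taylor polynomial of $F$ of degree $m$. Cauchy–Schwarz in the basis of Section 2.1 gives, for $|x|^2\le m$,
$$|F(x)-P(x)|\le\Big(\sum_{j>m}\frac{|x|^{2j}}{j!}\Big)^{1/2}\|v\|_{\mathcal H}\le\Big(\frac{e|x|^2}m\Big)^{m/2}\|v\|_{\mathcal H}. \tag{8}$$

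We construct functions that are almost invisible on the sample but are reproduced by the algorithm. Platte et al. (2011) used this mechanism to prove instability on an interval, and Xu and Zhang (2024) extended it to random samples. A counting argument then makes the conclusion uniform in $\lambda$.

**Step 1: the design.** Let $R=(2C_0N)^{1/a}$ and $R_0=(N/(4C_0))^{1/b}$. All inputs lie in $B_R$ whp. The density is at least $cn^{-1/4}$ on $B_{R_0}$. A covering argument then shows that whp every point of $B_{R_0}$ is within $n^{-1/(2d)}$ of an input in $B_{R_0}$. Fix a design with these two properties.

Kellogg's (1928) inequality states that $\sup_{B_{R_0}}|\nabla P|\le m^2R_0^{-1}\sup_{B_{R_0}}|P|$ for polynomials of degree at most $m$. Hence, when $m\le N^C$ and $n$ is large,
$$\sup_{B_{R_0}}|P|\le2\max_{x_i\in B_{R_0}}|P(x_i)|.$$

**Step 2: a sampling inequality.** We need a variant on $\mathbb R^d$ of the inequalities of Rieger and Zwicknagl (2010). Let $N\le L\le N^C$, and put $R_1=(3C_0L)^{1/a}$ and $m=\lceil4e^3R_1^2\rceil$.

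Chebyshev's inequality on lines through the origin gives $\sup_{B_{R_1}}|P|\le(2R_1/R_0)^m\sup_{B_{R_0}}|P|$. Combining this with Step 1, and using (8) on both balls, we obtain
$$\sup_{B_{R_1}}|v|\le e^{L'}\|v\|_n+3e^{-m}\|v\|_{\mathcal H},\qquad e^{L'}:=2\sqrt n\,e^{R_0^2/2}(2R_1/R_0)^m.$$
Outside $B_{R_1}$ we use $|v|\le\|v\|_{\mathcal H}$, and this region has probability at most $C_0e^{-3L}$. For large $n$ it follows that
$$\|v\|_\rho\le e^{L'}\|v\|_n+e^{-L}\|v\|_{\mathcal H}\qquad\text{for all }v\in\mathcal H. \tag{9}$$
Here $L'$ is polylogarithmic in $n$. If $a=b=2$ and $L=O(N)$, then $L'=O(N)$.

**Step 3: two invisible directions.** Let $x^{(1)}$ denote the first coordinate, and let $l=\lceil C_1R^b\rceil$. Let $W$ be the two-dimensional space of functions
$$q(x)=e^{-|x|^2/2}\,(x^{(1)}/R)^l\,(c_0+c_1x^{(1)}/R).$$
Normalize $c_0^2+c_1^2=1$. Then $|q(x_i)|\le2$ for all $i$.

Integrate over $2R\le x^{(1)}\le3R$, with the other coordinates in $[-1,1]$. This gives $\|q\|_\rho^2\ge c\,4^le^{-CR^b}$. Since $R^b\ge N$, a large constant $C_1$ ensures $\|q\|_\rho\ge2n^5$.

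Also $\|q\|_{\mathcal H}^2\le(l+1)(l/R^2)^l$. Thus $E\|q\|_{\mathcal H}\le e^L$ for a polylogarithmic $L\ge N$, and $L=O(N)$ if $a=b=2$. Set $L_n=2(L+L')$. By (6) and (9), $\|r_\lambda(\Sigma_n)q\|_\rho\le2$ for all $\lambda\le e^{-L_n}$.

Write $M_\lambda=g_\lambda(\Sigma_n)S^*$. By homogeneity, for all such $\lambda$ and all $q\in W$,
$$\max_i|q(x_i)|\le n^{-5}\|q\|_\rho,\qquad \|M_\lambda Sq-q\|_\rho\le n^{-5}\|q\|_\rho. \tag{10}$$

**Step 4: counting.** Let $w_1,w_2$ be an $L^2(\rho)$-orthonormal basis of $W$. For $j\in\{1,\dots,n^2\}^2$, put $q_j=5n(j_1w_1+j_2w_2)$, so that $\|q_j\|_\rho\le8n^3$. Define
$$\mathcal B=\{\mathbf y\in\mathbb R^n:\ \|M_\lambda\mathbf y-f_\rho\|_\rho<n\ \text{ for some }\lambda\le e^{-L_n}\}.$$
Fix $\mathbf y$. If $\mathbf y+Sq_j\in\mathcal B$, then (10) gives $\|f_\rho-M_\lambda\mathbf y-q_j\|_\rho<2n$ for some $\lambda$. The planar curve
$$\chi(\lambda)=\frac1{5n}\big(\langle f_\rho-M_\lambda\mathbf y,w_1\rangle_\rho,\ \langle f_\rho-M_\lambda\mathbf y,w_2\rangle_\rho\big)$$
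therefore has a point whose coordinatewise rounding is $j$.

Each coordinate of $\chi$ is a constant plus a linear combination of the values of $g_\lambda$ at the nonzero eigenvalues of $\Sigma_n$. By condition 2 of Definition 1, the half-line splits into at most $2En$ intervals on which both coordinates are monotone. On each interval, the rounded curve visits at most $2n^2$ points of the grid. Hence at most $4En^3$ of the $n^4$ indices satisfy $\mathbf y+Sq_j\in\mathcal B$.

Averaging over the noise, some $j$ has $\mathbb P(\mathbf y+Sq_j\in\mathcal B)\le4E/n$. By (10), the Gaussian laws of $\mathbf y$ and $\mathbf y+Sq_j$ are within total variation distance $8n^{-3/2}/\sigma$. Thus $\mathbb P(\mathbf y\in\mathcal B)\le C/n$ given the design, which proves part (1).

**Step 5: part (2).** By the law of large numbers, $\|\mathbf y\|_n\le C$ whp. For $\lambda>e^{-L_n}$, (5) then gives $\|f_{n,\lambda}\|_{\mathcal H}\le e^{L_n}$, so the error is at least $\mathcal A(L_n)$. For smaller $\lambda$, the error is at least $n\ge\mathcal A(L_n)$.

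For the upper bound, apply Lemma 2 with $p=2$, with $\lambda=\Delta_n=n^{-1/4}$, and with $v$ attaining $\mathcal A(N/16)$. ∎

**Proof of Corollary 1.** By Theorem 1, a polynomial rate forces $\mathcal A(L)$ to decay faster than every power of $L$. As in Smale and Zhou (2003), this implies smoothness. Indeed, fix a ball and apply (8) with $m=\lceil L\rceil$. On that ball, $e^{|x|^2/2}f_\rho$ is approximated in $L^2$ by polynomials of degree $m$ faster than every power of $m$. By Kellogg's inequality, the supremum of any fixed derivative of such a polynomial is at most $Cm^C$ times the $L^2$ norm of the polynomial. The telescoping series of approximants therefore converges with all derivatives.

If $a=b=2$, Theorem 1 shows that a polynomial rate is equivalent to $\mathcal A(L)\le Ce^{-cL}$. Let $Q_\mu$ be the spectral projection of $L_K$ onto $[0,\mu]$. Then
$$\|Q_\mu f_\rho\|_\rho\le\mathcal A(L)+\sqrt\mu\,e^L,\qquad\text{and}\qquad \mathcal A(L)\le\|Q_\mu f_\rho\|_\rho\ \text{ if }\ e^L\ge\|f_\rho\|_\rho/\sqrt\mu.$$
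Exponential decay of $\mathcal A$ is thus equivalent to $\|Q_\mu f_\rho\|_\rho\le C\mu^c$ for some $c>0$. By dyadic summation, this is equivalent to the stated source condition. ∎

### C. Proof of Theorem 2

Throughout, write $\lambda=e^{-\beta k}$. When $k\asymp N$, every negative power of $n$ is negligible compared with $T(k)$.

#### C.1 Proof of part (1)

For $0<\alpha\le1$, the inequality $\mu/(\mu+\lambda)\le(\mu/\lambda)^\alpha$ and (2) give
$$\mathcal N_x(\lambda)\le C\lambda^{-\alpha}\exp\Big\{\Big(\frac12-\kappa\tanh\frac{\alpha\beta}2\Big)|x|^2\Big\}.$$
Thus $\|\mathcal N_x(\lambda)\|_{L^p(\rho)}\le C\lambda^{-\alpha}$ whenever $1-1/p<2\kappa\tanh(\alpha\beta/2)$. As $\alpha\downarrow0$, the last expression is asymptotic to $\alpha\gamma$. Since $t<\gamma$, we can choose $\alpha$ and $p\in(1,2]$ with
$$\alpha t<1-1/p<2\kappa\tanh(\alpha\beta/2).$$
Lemma 2 then applies to $\lambda=n^{-t}$ with $\Delta_n=n^{-c}$.

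Fix $\eta\in(0,1)$, and let $v$ be the projection of $f_\rho$ onto degrees at most $(1-\eta)k$. Then $\lambda\|v\|_{\mathcal H}^2\le Ce^{-\beta\eta k}$. For $|\nu|>(1+\eta)k$, we also have $\mu_\nu/(\mu_\nu+\lambda)\le e^{-\beta\eta k}$. Therefore whp
$$\|f_{n,\lambda}-v\|_\rho\le2E\big[T((1-\eta)k)-T((1+\eta)k)\big]^{1/2}+n^{-c}.$$
Moreover, $\|f_\rho-v\|_\rho^2=T((1-\eta)k)$. Apply the triangle inequality in both directions, divide by $\sqrt{T(k)}$, and let $n\to\infty$ and then $\eta\downarrow0$. ∎

#### C.2 Proof of part (2)

By Theorem 1, it suffices to treat $n^{-t'}\le\lambda\le n^{-t}$ for a fixed $t'>t$. Define $\eta>0$ by $(1+4\eta)^2=t/\gamma$. Then
$$(1+4\eta)^2\kappa N\le k\le t'N/\beta.$$
All estimates below are uniform over this range. Write $u=f_{n,\lambda}$.

We use the wave packets of the Bargmann transform (Bargmann, 1961; Folland, 1989). For $z\in\mathbb C^d$, the Hermite generating function gives
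$$\varphi_z(x):=e^{-|z|^2/2}\sum_\nu\frac{z^\nu e_\nu(x)}{\sqrt{\nu!}}=\frac{\psi_0(x)}{\sqrt{\rho(x)}}\exp\Big(\sqrt{2\kappa}\,z\cdot x-\frac{z\cdot z+|z|^2}2\Big). \tag{11}$$
In particular, $\|\varphi_z\|_\rho=1$ and
$$\sqrt{\rho(x)}\,|\varphi_z(x)|=\psi_0\big(x-\sqrt{2/\kappa}\operatorname{Re}z\big). \tag{12}$$

For a small constant $\delta>0$ chosen below, define
$$Z=\{\zeta\in\mathbb C^d:\ |\operatorname{Re}\zeta|\le N^{1/4},\ |\zeta|^2\le t'N/\beta\},$$
$$Z_k=\{\zeta\in Z:\ (1-2\delta)k\le|\zeta|^2\le(1-\delta)k\}.$$
Both sets have Lebesgue measure at most $CN^d$. Packets indexed by $Z_k$ are located well inside the data, and their degree is concentrated just below $k$. We show that, unless $\|u\|_\rho$ is large, neither the estimator nor the residual correlates with these packets, although the target does.

We work on the event
$$\max_i|x_i|\le(1+\eta)\sqrt{2N},\qquad \frac1n\sum_i\frac1{\rho(x_i)}\le N^d,\qquad \|\mathbf y\|_n\le C.$$
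It holds whp. For the middle inequality, use Markov's inequality and $\mathbb E[\mathbf 1_{B_R}(x)/\rho(x)]=\operatorname{vol}(B_R)$. On this event, every function $v$ satisfies
$$\|v\|_n\le N^{d/2}\max_i\sqrt{\rho(x_i)}\,|v(x_i)|. \tag{13}$$

**Step 1: the estimator.** The entire function
$$F(z)=\sum_\nu\frac{\langle u,e_\nu\rangle_\rho\,z^\nu}{\sqrt{\nu!}}=e^{|z|^2/2}\langle u,\varphi_z\rangle_\rho$$
satisfies $|F(z)|\le\|u\|_\rho e^{|z|^2/2}$. By (5), $\lambda\langle u,e_\nu\rangle_\rho=\mu_\nu\langle\mathbf c,e_\nu\rangle_n$. Hence
$$\lambda F(e^\beta z)=\mu_0e^{|z|^2/2}\langle\mathbf c,\varphi_z\rangle_n.$$

Fix $\zeta\in Z_k$ and put $z=e^{-\delta}\zeta$, so that $|z|^2\ge(1-4\delta)k$. The entire function
$$G(w)=e^{-|z|^2/2-kw}F(e^wz)$$
is bounded on the strip $0\le\operatorname{Re}w\le\beta$. For real $\theta$, its boundary values satisfy
$$|G(i\theta)|\le\|u\|_\rho,\qquad |G(\beta+i\theta)|\le C\|\varphi_{e^{i\theta}z}\|_n.$$
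By (12) and (13), both are at most $M:=\|u\|_\rho+CN^{d/2}$.

A rotation by about $\pi/2$ carries the packet outside the sample. Choose $\theta_0\in(0,\pi/2)$ and $\delta_0\in(0,1/4)$ with $(1+4\eta)\sqrt{1-4\delta_0}\cos\theta_0\ge1+3\eta$. Let $I=[\pi/2-\theta_0,\pi/2+\theta_0]$. For $\delta\le\delta_0$, $\theta\in I$ and large $n$,
$$|\operatorname{Re}(e^{i\theta}z)|\ge|z|\cos\theta_0-2N^{1/4}\ge(1+2\eta)\sqrt{\kappa N}.$$
The center in (12) is then at distance at least $\eta\sqrt{2N}$ from every input. Thus $|G(\beta+i\theta)|\le Mn^{-\kappa\eta^2}$ for $\theta\in I$.

We apply the two-constants theorem for a strip (Hirschman, 1953). It states that a bounded analytic function, continuous up to the boundary, with modulus at most $M$ on the boundary and at most $\epsilon M$ on $\beta+iI$, has modulus at most $\epsilon^{\omega}M$ at the point $\delta\in(0,\beta)$, where
$$\omega=\frac1{2\beta}\int_I\frac{\sin(\pi\delta/\beta)}{\cosh(\pi\theta/\beta)+\cos(\pi\delta/\beta)}\,d\theta.$$
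For $\delta\le\beta/2$, we have $\omega\ge c_1\delta$, with $c_1>0$ independent of $\delta$. Since $e^{2\delta}-1\ge2\delta$,
$$|\langle u,\varphi_\zeta\rangle_\rho|=|G(\delta)|\,e^{k\delta-(e^{2\delta}-1)|z|^2/2}\le M\exp\big(4\delta^2k-c_1\kappa\eta^2\delta N\big).$$
Now fix $\delta\le\min\{\delta_0,\beta/2\}$ so small that $8\delta t'/\beta\le c_1\kappa\eta^2$. We obtain
$$\sup_{\zeta\in Z_k}|\langle u,\varphi_\zeta\rangle_\rho|\le n^{-c}(1+\|u\|_\rho). \tag{14}$$

**Step 2: the residual.** For $\zeta\in Z_k$, split $\varphi_\zeta=\varphi'+\varphi''$, where $\varphi'$ contains the degrees at most $k_1=(1-\delta/2)k$. Then $\lambda\|\varphi'\|_{\mathcal H}^2\le Ce^{-\beta\delta k/2}$.

For $\varphi''$, use the uniform bound on the Hermite functions and Cauchy–Schwarz with weights $e^{\delta|\nu|/4}$:
$$\|\sqrt\rho\,\varphi''\|_\infty^2\le C\sum_{|\nu|>k_1}e^{-\delta|\nu|/4}\cdot\exp\big((e^{\delta/4}-1)|\zeta|^2\big)\le Ck^de^{-\delta^2k/16}.$$
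The last inequality uses $e^{\delta/4}-1\le(\delta/4)(1+\delta/4)$ and $|\zeta|^2\le(1-\delta)k$.

Apply the first bound in (7) to $\varphi'$. Apply the second, together with (13), to $\varphi''$. This gives
$$\sup_{\zeta\in Z_k}|\langle\mathbf y-u,\varphi_\zeta\rangle_n|\le n^{-c}. \tag{15}$$

**Step 3: from the sample to the population.** Let $\Phi_x\in L^2(Z)$ be the function $\zeta\mapsto\varphi_\zeta(x)$. By (12), the inequality $|x-x'|^2\ge|x|^2/2-|x'|^2$, and $\kappa>1/2$,
$$\|\Phi_x\|_{L^2(Z)}\le CN^{d/2}e^{\sqrt N}e^{|x|^2/8}.$$
Let $k_x=(\Sigma+n^{-t'})^{-1/2}K_x$. By (3), $\|k_x\|_{\mathcal H}\le CN^{d/2}e^{|x|^2/4}$.

We have $e^{3|x|^2/8}\in L^{5/4}(\rho)$, $e^{|x|^2/8}\in L^{10/3}(\rho)$ and $y\in L^2$. Hence both $\Phi_x\otimes k_x$, measured in Hilbert–Schmidt norm, and $y\Phi_x$ have $L^{5/4}$ norm $n^{o(1)}$. By Lemma 1, their empirical means are whp within $n^{-1/6}$ of their expectations. This event does not depend on $\lambda$.

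Now $u(x)=\langle(\Sigma+n^{-t'})^{1/2}u,k_x\rangle_{\mathcal H}$. By (5) and $\lambda\ge n^{-t'}$, the first factor has norm at most $\|u\|_\rho+C$. Therefore, as functions of $\zeta$,
$$\big\|\langle\mathbf y-u,\varphi_\zeta\rangle_n-\langle f_\rho-u,\varphi_\zeta\rangle_\rho\big\|_{L^2(Z)}\le Cn^{-1/6}(1+\|u\|_\rho).$$
Together with (14) and (15), this yields
$$\big\|\langle f_\rho,\varphi_\zeta\rangle_\rho\big\|_{L^2(Z_k)}\le n^{-c}(1+\|u\|_\rho). \tag{16}$$

**Step 4: the target.** Let $J=[(1-2\delta)k,(1-\delta)k]$, and let $\Gamma_j$ be a gamma variable of shape $j$ and scale one. The monomials $\zeta^\nu$ are orthogonal on spherical shells, so
$$\pi^{-d}\int_{|\zeta|^2\in J}|\langle f_\rho,\varphi_\zeta\rangle_\rho|^2\,d\zeta=\sum_\nu\langle f_\rho,e_\nu\rangle_\rho^2\,\mathbb P(\Gamma_{|\nu|+d}\in J).$$
The variable $\Gamma_j$ has mean and variance $j$. By Chebyshev's inequality and Assumption 3, for large $n$ the right side is at least
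$$\tfrac12\big[T((1-5\delta/3)k)-T((1-4\delta/3)k)\big]\ge N^{-s-1}.$$

It remains to remove the part with $|\operatorname{Re}\zeta|>N^{1/4}$. Let $U$ be a standard Gaussian vector. Plancherel's theorem in $\operatorname{Im}\zeta$, applied to (11), gives
$$\pi^{-d}\int_{|\operatorname{Re}\zeta|>N^{1/4}}|\langle f_\rho,\varphi_\zeta\rangle_\rho|^2\,d\zeta=\int f_\rho(x)^2\,\mathbb P\big(|\sqrt{\kappa/2}\,x+U/2|>N^{1/4}\big)\,d\rho(x).$$
Since $f_\rho\in L^q(\rho)$ with $q>2$, Hölder's inequality bounds this by $Ce^{-c\sqrt N}=o(N^{-s-1})$.

The left side of (16) is therefore at least $cN^{-(s+1)/2}$. It follows that $\|u\|_\rho$, and hence $\|u-f_\rho\|_\rho$, is at least a positive power of $n$, uniformly in $\lambda$. ∎

#### C.3 Proof of part (3)

Part (1) with $t\uparrow\gamma$, together with regular variation, gives the upper bound.

For the lower bound, fix $t,\eta>0$ and let $k=tN/\beta$. By (5), whp, for all $\lambda\ge n^{-t}$, the component of $f_{n,\lambda}$ above degree $(1+\eta)k$ has squared $\rho$-norm at most
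$$e^{-\beta(1+\eta)k}\|f_{n,\lambda}\|_{\mathcal H}^2\le Cn^{-\eta t}.$$
Consequently,
$$\inf_{\lambda\ge n^{-t}}\sqrt{\mathcal R_n(\lambda)}\ge\sqrt{T((1+\eta)tN/\beta)}-Cn^{-\eta t/2}. \tag{17}$$
For $t>\gamma$, part (2) excludes all smaller $\lambda$. Letting $t\downarrow\gamma$ and $\eta\downarrow0$ proves the claim.

Applying (17) with $t<\gamma$ also shows that every choice of $\lambda$ with risk $(1+o_P(1))\mathcal R_n^*$ equals $n^{-\gamma+o_P(1)}$. ∎

### D. Proof of Corollary 2

Let $\lambda=e^{-\beta k}$ with $k\to\infty$ and $k^d=o(n)$. By (3), $\lambda\le\lambda_*\le2\lambda$ for large $n$, and $D\le Ck^d$.

For fixed $\eta\in(0,1)$, the weight $\lambda_*^2/(\mu_\nu+\lambda_*)^2$ is within $Ce^{-\beta\eta k}$ of zero when $|\nu|\le(1-\eta)k$. It is within the same distance of one when $|\nu|>(1+\eta)k$. Hence
$$\mathcal R_n^{\rm sp}(e^{-\beta k})=(1+o(1))\,T(k)+O(k^d/n).$$
Take $k=tN/\beta$ for the first claim and $k=n^{1/(s+d)}$ for the second, and compare with Theorem 2. ∎
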